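# The price of optimal approximation by shallow complex-valued neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geuchen and Voigtlaender proved that complex-valued neural networks (CVNNs) with one hidden layer of $m$ modReLU or complex cardioid neurons approximate $C^k$-functions of $n$ complex variables with error $O(m^{-k/(2n)})$. We ask how large the weights of such networks have to be. For the cardioid we determine the full trade-off. If the weights are bounded by $\exp(m^\beta)$, where $0<\beta\le 1/(2n)$, then the worst-case error is $m^{-\rho(\beta)+o(1)}$ with
$$\rho(\beta)=\min\Big\{\frac{k}{2n},\ 2+\beta(k-4n)\Big\}.$$
Polynomially bounded weights correspond to $\beta=0$. Thus there is a transition at $k=4n$. Up to this smoothness, polynomial weights attain the optimal exponent. Beyond it, they saturate at $m^{-2}$, and the optimal exponent requires weights of size $\exp(m^{1/(2n)-o(1)})$. For the modReLU we prove the same upper bound, and a lower bound that matches its exponent up to an absolute additive constant. This separates shallow from deep modReLU networks with polynomial weights.

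## 1 Introduction

CVNNs are used when the phase of the data carries information. Two of their standard activation functions are the modReLU [1] and the complex cardioid [15]. Both were designed as complex versions of the ReLU, but their approximation theory looks quite different from that of the ReLU.

Shallow ReLU networks with $m$ neurons cannot approximate a nonlinear smooth function faster than $m^{-2}$ [18]. In contrast, Geuchen and Voigtlaender [8] showed that shallow modReLU and cardioid networks attain the rate $m^{-k/(2n)}$ on $C^k$ for every $k$. They also showed that this rate is optimal under continuous weight selection. For the modReLU, the rate had previously been reached, up to logarithms, by deep networks [4].

The weights in [4] grow polynomially in the size of the network. The construction in [8] uses divided differences of high order and gives no bound on the weights. It is natural to ask whether large weights are an artifact of that proof or the price of using only one hidden layer.

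We show that the answer depends on the smoothness. For $k\le4n$, large weights can be avoided for both activation functions. For the cardioid and $k>4n$, they cannot be avoided by any choice of network, continuous or not, and the best exponent is an affine function of $\log\log B/\log m$, where $B$ bounds the weights. For the modReLU they cannot be avoided once $k/n$ exceeds an absolute constant. Table 1 collects the results.

| | Activation | Weight bound | Worst-case error |
|---|---|---|---|
| [8] | both | none | $O(m^{-k/(2n)})$ |
| Theorem 3.2 | both | $\exp(m^\beta)$ | $\le m^{-\rho(\beta)+o(1)}$ |
| Theorem 4.1 | cardioid | $\exp(m^\beta)$ | $\ge m^{-\rho(\beta)-o(1)}$ |
| Theorem 4.3 | modReLU | $\exp(m^\beta)$ | $\ge m^{-\beta k-C_0-o(1)}$ |

*Table 1. Here $0\le\beta\le1/(2n)$ and $C_0$ is an absolute constant. For $\beta=0$, the weight bound is to be read as a sufficiently large fixed power of $m$.*

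### 1.1 Related work

**Real-valued neural networks.** The model for [8] is Mhaskar's theorem [10]. Morina and Holler [12] showed that the parameters in his particular construction grow at least exponentially. Lower bounds on the parameters of networks with smooth or analytic activation functions appear in [11, 2], and we use the comparison with polynomials found in this line of work. That comparison does not control neurons whose singularities lie inside the domain, which are the main difficulty here.

Covering number arguments [13, 9] apply to all Lipschitz activation functions. In our setting they give only the lower bound $(m\log(mB))^{-k/(2n)}$, which detects no saturation. Sharp trade-offs for deep networks are given in [19] and, for a specially designed activation function, in [9].

**Complex-valued neural networks.** Universality was characterized in [16]. The best rate over all activation functions was found in [7]. Caragea et al. [4] observed that the depth lower bounds for ReLU networks do not transfer to the modReLU, because it is not piecewise linear. We know of no earlier saturation theorem for either activation function, and of no earlier rate of the optimal order for shallow networks with these activations and polynomial weights.

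**Techniques.** Our upper bound adapts ridgelet expansions [3], local moment matching for kernels [6], the dyadic trees of branched transport [17], and randomized telescoping sums [14]. The lower bound for the cardioid uses the classical device of placing bump functions in empty cells, here in the space of complex hyperplanes.

## 2 Preliminaries

**Networks and approximation.** Let $\Omega_n=[-1,1]^n+i[-1,1]^n$. The $C^k$-norm is the largest supremum norm of a real partial derivative of order at most $k$. Let $\mathcal N^\phi(m,B)$ consist of the functions
$$z\mapsto\sum_{j\le m}c_j\,\phi(w_j^Tz+b_j),\qquad w_j\in\mathbb C^n,\quad b_j,c_j\in\mathbb C,$$
in which $b_j$, $c_j$ and all entries of $w_j$ have modulus at most $B$. For fixed $n,k\in\mathbb N$ we study
$$E^\phi(m,B)=\sup_{\|f\|_{C^k(\Omega_n)}\le1}\ \inf_{g\in\mathcal N^\phi(m,B)}\|f-g\|_{L^\infty(\Omega_n)}.$$

**The two activation functions.** With $\operatorname{sgn}u=u/|u|$, the modReLU and the cardioid are
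$$\sigma(u)=(|u|-1)_+\operatorname{sgn}u,\qquad \operatorname{card}(u)=\frac u2+\frac{|u|}4+\frac{u^2}{4|u|},$$
both with value $0$ at $0$. Other negative modReLU biases reduce to this one by rescaling.

**A potential for the cardioid.** Let $\partial,\bar\partial$ be the Wirtinger derivatives, and put $K(u)=u|u|$. Then
$$\tfrac23\,\partial K=|u|=\sum_{l=0}^3\operatorname{card}(i^lu),\qquad 2\,\bar\partial K=\frac{u^2}{|u|}=\sum_{l=0}^3(-1)^l\operatorname{card}(i^lu).\tag{2.1}$$
Hence every directional derivative of $K$ is a network with four neurons. Conversely, each cardioid neuron in one variable has the form $\gamma\cdot\nabla K(u-p)$ plus an affine function. Here $\gamma\in\mathbb C^2$, $\nabla=(\partial_x,\partial_y)$, and the dot product is bilinear.

## 3 Main results

We first approximate one smooth, localized function of one variable at a nearly quadratic rate. Complete proofs for this section are in Appendix B.

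**Proposition 3.1.** *Let $\phi\in\{\sigma,\operatorname{card}\}$ and let $s\ge4$ be an integer. There is $a\in C^\infty(\mathbb C)$ whose derivatives of all orders $\ge 0$ are $O((1+|u|)^{-s})$, and whose Fourier transform has no zero in $0<|\zeta|\le2$, with the following property. For every $L\in\mathbb N$ there is a network $a_L$ with $O(L4^L)$ neurons and weights $O(1)$ such that*
$$|a(u)-a_L(u)|\le C\,L\,16^{-L}(1+|u|)^{-4}\qquad(u\in\mathbb C).$$

*Sketch of proof.* For the modReLU, interpolate a radial profile by a linear spline. For the cardioid, the decay $|\zeta|^{-3}$ of its Fourier transform suggests only the rate $m^{-3/2}$. We do better by using the smoother kernel $K$. A difference of two translates of $K$ is a line integral of neurons. Routing these integrals along a dyadic tree costs only a logarithmic factor. ∎

**Theorem 3.2.** *There is $A=A(n,k)$ with the following property. For $\phi\in\{\sigma,\operatorname{card}\}$, $\varepsilon>0$, $m\ge2$ and $A\log m\le D\le m^{1/(2n)}$,*
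$$E^\phi(m,e^D)\le C(n,k,\varepsilon)\,m^{\varepsilon}\max\big\{m^{-k/(2n)},\ m^{-2}D^{4n-k}\big\}.$$

*Sketch of proof.* Frequencies up to a small multiple of $D$ are produced by neurons that are analytic on $\Omega_n$. Only this step needs large weights. A block of higher frequencies, of size about $M$, is expanded into about $M^{2n}$ ridge functions with profile $a$. We approximate these by independent unbiased random networks, so that errors from different directions cancel. Accuracy $\delta$ then costs about $\delta^{-1/2}M^{2n-k/2}$ neurons for the block. ∎

## 4 Optimality of the derived trade-off

No continuity of the weight selection is assumed in this section. Complete proofs are in Appendices C and D.

**The complex cardioid.** Here Theorem 3.2 is sharp throughout its range.

**Theorem 4.1.** *For $\varepsilon>0$ there is $c=c(n,k,\varepsilon)>0$ such that, for $m\ge2$ and $\log m\le D\le m^{1/(2n)}$,*
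$$E^{\operatorname{card}}(m,e^D)\ge c\,m^{-\varepsilon}\max\big\{m^{-k/(2n)},\ m^{-2}D^{4n-k}\big\}.$$

*Sketch of proof.* Each neuron is singular along a complex hyperplane. We show that the neurons whose hyperplanes pass near the origin contribute only a function of polynomial size, even if their weights are exponentially large. The other neurons are analytic near the origin and cannot oscillate there at frequencies much above $D$. We then construct many oscillating test functions, most of which annihilate all the neurons. A suitable random target correlates with at least half of these test functions. ∎

Theorems 3.2 and 4.1 immediately give the following.

**Corollary 4.2.** *Let $E=E^{\operatorname{card}}$.*

1. *For every fixed $A'\ge A$, we have $E(m,m^{A'})=m^{-\min\{k/(2n),\,2\}+o(1)}$.*
2. *For $0<\beta\le1/(2n)$, we have $E(m,\exp(m^\beta))=m^{-\rho(\beta)+o(1)}$.*
3. *If $k>4n$, then $E(m,B_m)\le m^{-k/(2n)+o(1)}$ holds if and only if $\log B_m\ge m^{1/(2n)-o(1)}$.*

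**The modReLU.** Here we obtain the exponent up to an additive constant.

**Theorem 4.3.** *There is an absolute constant $C_0$ such that, for $m\ge2$ and $\log m\le D\le m$,*
$$E^\sigma(m,e^D)\ge c\,m^{-C_0}D^{-k},\qquad c=c(k)>0.$$

*Sketch of proof.* In one variable, each neuron has a kink along a circle. If the network is very close to a smooth function, then the kinks in each cluster of nearby circles must almost cancel. The neurons with kinks near the origin then contribute almost nothing, and the others cannot follow an oscillation of frequency much above $D$. ∎

**Remark 4.4 (depth separation).** By [4, Theorem 1], deep modReLU networks reach accuracy $\delta$ with $O(\delta^{-2n/k}\log^2(2/\delta))$ weights, each polynomially bounded in $1/\delta$. By Theorem 4.3, shallow networks with such weights need at least $\delta^{-1/C_0+o(1)}$ neurons. For $k>2nC_0$, the result of [4] therefore cannot be obtained with one hidden layer.

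## 5 Limitations

We determine exponents and leave factors $m^{o(1)}$ unresolved. For the modReLU we do not prove that Theorem 3.2 is sharp, and the constant $C_0$ given by our proof is large. Our argument loses powers of $m$ in separating nearly tangent circles. Whether the modReLU also has its transition at $k=4n$ remains open. We do not consider training or generalization.

## 6 Conclusion

Shallow modReLU and cardioid networks approximate by two mechanisms. Their singularities give the exponent $\min\{k/(2n),2\}$ with weights of polynomial size. Their analytic parts give arbitrarily high orders, through cancellation between exponentially large terms. For the cardioid, combining the two is optimal for every weight budget from polynomial size up to $\exp(m^{1/(2n)})$.

## A Notation and auxiliary results

It suffices to treat large $m$. For bounded $m$ the upper bound is trivial, and the lower bounds follow because $E^\phi$ is non-increasing in both arguments.

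In Appendices B and C we fix a small $\varepsilon>0$, put $Q=\lceil m^\varepsilon\rceil$, and fix an integer $s$ that is large in terms of $n,k,\varepsilon$. Constants in $\lesssim$ may depend on $n,k,\varepsilon,s$. Exponents denoted by $C'$ depend only on $n,k$.

- We write $X\lessapprox Y$ if $X\lesssim Q^{C'}Y$. Since $\varepsilon$ is arbitrary, bounds of this kind suffice.
- A quantity is *negligible* if it is $\lesssim m^{C'}Q^{-s}$. By the choice of $s$, such quantities are smaller than any power of $m$ that we need.

Write $z=(z_1,z')$, where $z'$ is absent if $n=1$. Put
$$\mathbb G=\mathbb Z+i\mathbb Z,\qquad e_\xi(z)=e^{i\operatorname{Re}(\xi^Tz)},\qquad \widehat F(\xi)=\int F\,e_{-\xi}.$$

**Lemma A.1.** *Let $S\subset\mathbb R^d$ be a closed cube and $S'$ a smaller concentric cube. Suppose that $G$ extends holomorphically to a fixed complex neighborhood of $S$, with $|G|\le e^H$ there and $H\ge1$. Then, for each fixed $l$,*
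$$\|\nabla G\|_{L^\infty(S)}\lesssim H^2(1+\|G\|_{L^\infty(S)}),\qquad \|G\|_{C^l(S')}\lesssim H^l(1+\|G\|_{L^\infty(S)}).$$

*Proof.* The Chebyshev coefficients of $G$ are $O(e^{H-c|\alpha|})$. A partial sum of degree $O(H)$ therefore approximates $G$ within $1$ in $C^{l+1}(S)$. Apply the inequalities of Markov and Bernstein [5, Chapter 4] to this polynomial. ∎

Let $T=\frac1{3\pi}\partial(-\Delta)^{3/2}$ on $\mathbb C$. Its Fourier multiplier is $\mathfrak m(\eta)=\frac{i}{6\pi}\eta|\eta|^3$.

**Lemma A.2.** *Let $\psi\in C_c^\infty(\mathbb C)$.*

1. *Outside $\operatorname{supp}\psi$ we have $T\psi=\kappa*\psi$, where $\kappa(u)$ is a constant multiple of $\bar u|u|^{-7}$.*
2. *For every $d>0$, we have $\|T\psi\|_1\lesssim\sum_{l=0}^8d^{\,l-4}\|\nabla^l\psi\|_1$.*
3. *The function $T\psi$ annihilates all real-affine functions, and*
$$\int K(u-t)\,T\psi(u)\,du=\psi(t),\qquad \int\nabla K(u-t)\,T\psi(u)\,du=-\nabla\psi(t).$$

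*Proof.* Away from the origin, $(-\Delta)^{3/2}$ has kernel $c|u|^{-5}$. This gives (1). The function $\mathfrak m(\eta)(1+|\eta|^2)^{-4}$ lies in $H^2(\mathbb R^2)$, so it is the Fourier transform of an $L^1$-function. This gives (2) for $d=1$, and scaling gives the general case.

For (3), put $V=(-\Delta)^{1/2}\psi$. Then $\nabla^lV=O(|u|^{-3-l})$ and $T\psi=-\frac1{3\pi}\partial\Delta V$. We integrate by parts. Affine functions give zero. Since $\Delta\partial K=\frac32|u|^{-1}$, the first integral equals
$$\frac1{2\pi}\int\frac{V(u)}{|u-t|}\,du=(-\Delta)^{-1/2}V(t)=\psi(t).$$
Differentiating in $t$ gives the second. ∎

**Lemma A.3.** *Suppose that $F\in\mathbb C^m$ satisfies $|F_i-F_j|\le d_{ij}$. Then $F$ is a sum of at most $4m$ unimodular multiples of vectors $d\,\mathbf 1_S$, where $0<d\le|F_i|$ for $i\in S$, and $d_{ij}\ge d$ for $i\in S$, $j\notin S$.*

*Proof.* Split $F$ into the positive and negative parts of its real and imaginary parts. If one part has positive values $v_1<v_2<\dots$, put $v_0=0$ and write it as $\sum_l(v_l-v_{l-1})\mathbf 1_{S_l}$, where $S_l$ is the set on which it is at least $v_l$. ∎

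## B Postponed proofs for the upper bound

### B.1 Proof of Proposition 3.1

Fix a smooth radial function $\varphi\ge0$ that is supported in $\{|u|<1/2\}$ and equals $1$ near $0$. Then $\widehat\varphi>0$ on $\{|\zeta|\le2\}$.

**The modReLU.** Take $a=2\bar\partial\varphi=p(|u|)\operatorname{sgn}u$, where $p$ is smooth and supported in an interval $[R_0,1/2]$ with $R_0>0$. The linear spline interpolating $p$ on $4^L$ equal subintervals has error $O(16^{-L})$ and vanishes outside that interval. It is a combination of the functions $(\,\cdot-R)_+$, where $R$ runs over the knots. The claim follows from $(|u|-R)_+\operatorname{sgn}u=R\,\sigma(u/R)$.

**The cardioid.** Take $h=\Delta^s\varphi$ and $a=K*h$. The homogeneity of $K$ gives the required decay. By Lemma A.2, $\widehat K=-1/\mathfrak m$ away from $0$, so $\widehat a$ has no zero in $0<|\zeta|\le2$.

Divide $[-\frac12,\frac12]^2$ dyadically, down to squares of side $2^{-L}$. On each smallest square, use tensor Lagrange interpolation to replace $h\,du$ by $36$ point masses $\mu_p=O(4^{-L})$ with the same moments up to degree $5$. We have $|K|=|u|^2$ and $|\nabla^6K|\lesssim|u|^{-4}$. Hence a square with center $c$ changes $K*h$ by $O(16^{-L}(1+2^L|u-c|)^{-4})$. The centers of any generation $j$ satisfy
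$$\sum_c(1+2^j|u-c|)^{-4}\lesssim(1+|u|)^{-4}.\tag{B.1}$$
It therefore suffices to approximate $\sum_p\mu_pK(u-p)$.

Join the center of each dyadic square to the centers of its children. Join the center of each smallest square to its $36$ nodes, and count these last edges as part of generation $L$. Since $\sum_p\mu_p=\int h=0$, telescoping along the tree gives
$$\sum_p\mu_pK(u-p)=\sum_eF_e\,\big(K(u-e^+)-K(u-e^-)\big).$$
Here $e^-$ and $e^+$ are the initial and terminal points of the edge $e$, and $F_e$ is the total mass below it. Generation $j$ has $O(4^j)$ edges. Each has length at most $2^{-j}$ and satisfies $|F_e|\lesssim4^{-j}$.

Write each difference as the integral along $e$ of a directional derivative of $K$. Cut $e$ into $4^{L-j}$ equal pieces, of length $\ell\le2^j4^{-L}$, and use the three-point Gauss rule on each piece. By (2.1), this produces a network with $O(4^L)$ neurons per generation and bounded weights.

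The integrand is homogeneous of degree one, and the rule is exact up to degree $5$. A piece with midpoint $q$ thus causes an error $O(\ell^2(1+|u-q|/\ell)^{-5})$. Sum over the pieces and multiply by $F_e$. The error for the edge is
$$O\big(16^{-L}(1+2^j\operatorname{dist}(u,e))^{-4}\big).$$
Now apply (B.1) and sum over the $L$ generations. ∎

### B.2 Low frequencies

**Lemma B.1.** *There is $C=C(n)$ with the following property. Let $N\in\mathbb N$ and $P=\sum_{|\xi|\le N}p_\xi e_\xi$, where $\xi\in\mathbb G^n$ and $\sum|p_\xi|\le e^N$. Then some $g\in\mathcal N^\phi(CN^{2n},e^{CN})$ satisfies $\|P-g\|_{L^\infty(\Omega_n)}\le e^{-N}$.*

*Proof.* Taylor expansion approximates $P$ within $e^{-N}/2$ by a polynomial in $z,\bar z$ of degree $L\asymp N$, whose coefficients have total modulus $e^{O(N)}$. So it suffices to approximate all monomials of degree at most $L$ within $C_1^{-L}$, for a prescribed constant $C_1$, using a common hidden layer.

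Let $G(u)=|1+u|$ for the cardioid and $G(u)=\operatorname{sgn}(1+u)$ for the modReLU. On $|u|\le1/2$, the function $G$ is a network with at most four neurons. This follows from (2.1) and from $\sigma(4v)-2\sigma(2v)=\operatorname{sgn}v$ for $|v|\ge1/2$. Moreover,
$$G(u)=\sum_{p,q\ge0}\binom{1/2}{p}\binom{\pm1/2}{q}u^p\bar u^q,$$
and each coefficient has modulus in $[4^{-p-q},1]$.

Let $\tau>0$ be small, and consider $G(\tau w^Tz)$ as a function of $w\in[0,1]^{2n}$. For $|\alpha|+|\gamma|\le L$, its coefficient of $w^\alpha\bar w^\gamma$ is $z^\alpha\bar z^\gamma$ times a number of modulus at least $(\tau/4)^L$. Its Taylor polynomial of degree $2L$ has error at most $(C\tau)^{2L}$.

By Lagrange interpolation, each coefficient of a polynomial of degree $2L$ is a combination of its values on $\{0,\frac1{2L},\dots,1\}^{2n}$, with total weight at most $C^L$. Apply this combination to $G(\tau w^Tz)$. It yields $z^\alpha\bar z^\gamma$ with error at most $(C\tau)^L$ and weights at most $(C/\tau)^L$. Choose $\tau$ small in terms of $n$. ∎

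### B.3 High frequencies

Let $a$ be the function from Proposition 3.1.

**Lemma B.2.** *Let $M\le m$ be a positive integer and let $P=\sum p_\xi e_\xi$ with $\|p\|_2\lesssim1$. Suppose that all frequencies $\xi\in\mathbb G^n$ satisfy $M\le|\xi_1|<2M$ and $|\xi_l|\le|\xi_1|$. Then on $\Omega_n$, up to a negligible error,*
$$P(z)=\sum_{\omega,b}c_{\omega,b}\,a\big(M(z_1+\omega^Tz')-b\big),\qquad \sum_{\omega,b}|c_{\omega,b}|^2\lessapprox M^2\|p\|_2^2.$$
*The sum runs over $\omega\in(2M)^{-1}\mathbb G^{n-1}$ with $|\omega|\le Q$, and over $b\in(2\pi/Q)\mathbb G$ with $|b|\lesssim MQ$.*

*Proof.* Write $P=\sum_\eta e_\eta(z_1)P_\eta(z')$. For each $\eta$, the functions $e_\eta(\omega^Tz')$ with $\omega\in(2M)^{-1}\mathbb G^{n-1}$ form an orthogonal basis on a product of centered, rotated squares of side between $2\pi$ and $4\pi$. Multiply $P_\eta$ by a fixed smooth cutoff that equals $1$ on $\Omega_{n-1}$ and is supported in $\{\|z'\|_\infty<2\}$. Expanding in this basis gives, on $\Omega_n$,
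$$P(z)=\sum_{\eta,\omega}p_{\eta,\omega}\,e_\eta(z_1+\omega^Tz'),\qquad\sum_{\eta,\omega}|p_{\eta,\omega}|^2\lesssim\|p\|_2^2.$$
The terms with $|\omega|>Q$ have negligible sum, because the Fourier transform of the cutoff decays rapidly.

For $1\le|\zeta|\le2$, Poisson summation gives
$$(2\pi/Q)^2\sum_{b\in(2\pi/Q)\mathbb G}e_\zeta(b)\,a(v-b)=\widehat a(\zeta)e_\zeta(v)+O(Q^{-s}).$$
Use this with $\zeta=\eta/M$ and $v=M(z_1+\omega^Tz')$. Since $|v|\lesssim MQ$, the terms with $|b|>CMQ$ have negligible sum. We obtain the claimed expansion with
$$c_{\omega,b}=(2\pi/Q)^2\sum_\eta\frac{p_{\eta,\omega}}{\widehat a(\eta/M)}\,e_\eta(b/M).$$
The discrete Parseval identity on the grid $\frac{2\pi}{MQ}\mathbb G$ modulo $2\pi\mathbb G$ gives the bound on the coefficients. ∎

### B.4 Proof of Theorem 3.2

Let $\delta=\max\{m^{-k/(2n)},m^{-2}D^{4n-k}\}$. Extend $f$ to a $2\pi$-periodic function of $C^k$-norm $O(1)$. Replace it by a de la Vallée Poussin mean of degree $\asymp m^{1/(2n)}$. By Jackson's theorem the error is $O(\delta)$, and the Fourier coefficients satisfy $\sum(1+|\xi|)^{2k}|p_\xi|^2\lesssim1$.

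Apply Lemma B.1 to the frequencies $|\xi|\le N=\lfloor D/C\rfloor$. If $A$ is large, this gives error at most $m^{-k}$, with $O(m)$ neurons and weights at most $e^D$.

Group the remaining frequencies according to a coordinate of largest modulus and its dyadic size $M$. This gives $O(\log m)$ blocks, each with $D\lesssim M\lesssim m^{1/(2n)}$ and $\|p\|_2\lesssim M^{-k}$. Apply Lemma B.2 to each block, permuting coordinates if necessary. A block has $\lessapprox M^{2n}$ terms, so Hölder's inequality gives
$$\sum_{\omega,b}|c_{\omega,b}|^{1/2}\lessapprox(M^{2n})^{3/4}(M^{2-2k})^{1/4}=M^{(3n+1-k)/2}.\tag{B.2}$$

Put $a_0=0$, and replace $a$ by $\sum_{L=1}^{L_*}(a_L-a_{L-1})$ with $L_*=\lceil C'\log m\rceil$. For suitable $C'$, this costs at most $m^{-k}$. We are left with a finite sum of terms
$$c_{\omega,b}\,(a_L-a_{L-1})(v-b),\qquad v=M(z_1+\omega^Tz').$$
Set $\tau_M=\delta M^{1-n}$. Keep each nonzero term independently with probability
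$$q=\min\{1,\ |c_{\omega,b}|\,16^{-L}/\tau_M\},$$
and multiply it by $1/q$ if it is kept.

*Error.* Each term deviates from its mean by $O(L\tau_M(1+|v-b|)^{-4})$. At a fixed point $z$, the squares of these bounds sum to $\lessapprox\sum_M\tau_M^2M^{2n-2}\lessapprox\delta^2$. By Hoeffding's inequality, the total deviation at $z$ is $\lessapprox\delta$, except with probability $O(e^{-Q})$. All functions involved are $m^{C'}$-Lipschitz. A union bound over a net of polynomial size makes the estimate uniform on $\Omega_n$, with probability tending to one.

*Number of neurons.* We use $\min\{1,x\}\le\sqrt x$ and (B.2). The expected number of neurons in a block is
$$\lessapprox\sum_{\omega,b}\big(|c_{\omega,b}|/\tau_M\big)^{1/2}\lessapprox\delta^{-1/2}M^{2n-k/2}\lesssim m.$$
The last inequality holds at $M=D$ and at $M=m^{1/(2n)}$ by the definition of $\delta$, and hence between them.

*Weights.* All weights in this part of the construction are at most $m^{C'}$. This is at most $e^D$ if $A\ge C'$.

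By Markov's inequality, some outcome has error $\lessapprox\delta$ and $\lessapprox m$ neurons. Finally, apply the construction with $m'=\lfloor m^{1-C'\varepsilon}\rfloor$ and $\min\{D,(m')^{1/(2n)}\}$ in place of $m$ and $D$. Then at most $m$ neurons are used, and the error bound changes by a factor $m^{O(\varepsilon)}$. ∎

## C Postponed proofs for the lower bound for the cardioid

Put $r=1/(20n)$. By the *even part* of a neuron $c\operatorname{card}(v)$, where $v=w^Tz+b$, we mean $c(|v|+v^2/|v|)/4$.

### C.1 Controlling cancellation

**Lemma C.1.** *Let $G(u)=\ell(u)+\sum_{j\le m}\gamma_j\cdot\nabla K(u-p_j)$ with $\ell$ affine. Suppose that $|G|\le2$ on $\Omega_1$ and that $|G(u)|\le e^{O(m)}(1+|u|)$ on $\mathbb C$. Let $F_j\in\mathbb C^2$ satisfy*
$$|F_j|\le1,\qquad|F_i-F_j|\le|p_i-p_j|,\qquad F_j=0\ \text{ if }|p_j|\ge1/3.$$
*Then $|\sum_j\gamma_j\cdot F_j|\lesssim m^{15}$.*

*Proof.* For smooth $\psi$ supported in $\frac12\Omega_1$, Lemma A.2 gives
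$$-\sum_j\gamma_j\cdot\nabla\psi(p_j)=\int_{\Omega_1}G\,T\psi+\int q\,\psi,\qquad q(t)=\int_{\mathbb C\setminus\Omega_1}G(u)\kappa(u-t)\,du.\tag{C.1}$$
As a function of two real variables, $q$ extends holomorphically to a fixed neighborhood of $\frac12\Omega_1$, with bound $e^{O(m)}$. Let $Y$ be the maximum of $|q|$ on $\frac12\Omega_1$. By Lemma A.1, $|\nabla q|\lesssim m^2(1+Y)$ on that square.

Let $\tau=cm^{-3}$. Within distance $O(m\tau)$ of a maximum point, the square contains a disc of radius $\tau$ that avoids all $p_j$. Insert in (C.1) a bump of integral one supported in this disc. This gives
$$Y\lesssim\tau^{-4}+m^3\tau(1+Y).$$
For small $c$ we conclude that $Y\lesssim m^{12}$.

By Lemma A.3, applied to each component of $F$, it remains to prove $d\,|\sum_{j\in S}\gamma_j|\lesssim m^{14}$. Here $d\le1$, and the points indexed by $S$ lie in $\{|u|<1/3\}$ at distance at least $d$ from all other points.

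Consider the open $d/10$-neighborhood of these points. It has area $O(md^2)$, and its components have diameter $O(md)$. On each component take the function $\operatorname{Re}(u-u_0)$, where $u_0$ is a point of that component. Multiply by a cutoff at scale $d$ that is supported in the neighborhood and equals $1$ near the points.

The resulting $\psi$ satisfies $\nabla\psi(p_j)=(\mathbf 1_S(j),0)$ and $\|\nabla^l\psi\|_1\lesssim m^2d^{3-l}$. By Lemma A.2(2), the right-hand side of (C.1) is $O(m^{14}/d)$. Using $\operatorname{Im}(u-u_0)$ instead bounds the second component. ∎

**Proposition C.2.** *Let $g\in\mathcal N^{\operatorname{card}}(m,e^D)$, where $\log m\le D\le m$, and suppose that $|g|\le2$ on $\Omega_n$. Then $g=g_1+g_2$, where $g_1$ is a linear combination of the even parts of the neurons of $g$, and*
$$|g_1(z)|\lesssim m^{16}(1+|z|)\quad(z\in\mathbb C^n),\qquad\|g_2\|_{C^l(\frac r2\Omega_n)}\lesssim m^{16}D^l\quad(0\le l\le s).$$

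*Proof.* The manifold of complex affine hyperplanes has $n$ standard charts. In the first, $\theta=(\omega,t)$ stands for $\{z_1+\omega^Tz'=t\}$. The sets $\{\|\omega\|_\infty<2,\ |t|<1/8\}$ in the $n$ charts cover the compact set of hyperplanes that meet $r\Omega_n$. Choose smooth functions $\vartheta_1,\dots,\vartheta_n$, compactly supported in these sets, whose sum is $1$ on that compact set.

For $w_j\ne0$, let $H_j=\{w_j^Tz+b_j=0\}$ and let $\mathfrak n_j$ be the even part of the $j$-th neuron. Put
$$g_1=\sum_{l=1}^n\sum_j\vartheta_l(H_j)\,\mathfrak n_j.$$
By symmetry it suffices to bound the term $l=1$. For neurons with $w_{j,1}\ne0$, write $\theta_j=(\omega_j,t_j)$ and
$$\mathfrak n_j(z)=\gamma_j\cdot\nabla K(z_1+\omega_j^Tz'-t_j).$$

Choose $y$ uniformly in $r\Omega_{n-1}$ and set $p_j=t_j-\omega_j^Ty$. For each pair, the probability that $|p_i-p_j|<\tau|\theta_i-\theta_j|$ is $O(\tau^2)$. Hence we can fix $y$ such that
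$$|p_i-p_j|\gtrsim|\theta_i-\theta_j|/m\quad\text{for all }i,j.$$
The function $G(u)=g(u,y)$ satisfies the assumptions of Lemma C.1.

Now fix $z\in\mathbb C^n$. The function $F(\theta)=\vartheta_1(\theta)\nabla K(z_1+\omega^Tz'-t)$ has supremum and Lipschitz constant $O(1+|z|)$. Moreover, $F(\theta_j)\ne0$ implies $|p_j|<1/3$. Apply Lemma C.1 to $F(\theta_j)/(Cm(1+|z|))$. This proves the bound for $g_1$.

In particular, $g_2=g-g_1$ is $O(m^{16})$ on $\Omega_n$. It consists of an affine function and multiples of even parts whose hyperplanes miss $r\Omega_n$. For these, $|w_j^Tz+b_j|\ge r|w_j|/4$ on $\frac{3r}4\Omega_n$. Thus $g_2$ extends holomorphically, in the $2n$ real variables, to a fixed neighborhood of that cube, with bound $e^{O(D)}$. Lemma A.1 completes the proof. ∎

### C.2 Proof of Theorem 4.1

It suffices to prove $E^{\operatorname{card}}(m,e^D)\gtrapprox m^{-2}D^{4n-k}$. The other term follows by increasing $D$ to $m^{1/(2n)}$.

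**Step 1: Test functions.** Set
$$M=\lceil D\rceil,\qquad h=(MQ^3)^{-1},\qquad\Lambda=Q^4\sqrt m\,M^{1-n}.$$
Then $h\Lambda\gtrsim Q$. Let $I$ be the set of pairs $\nu=(\omega,t)$ with
$$\omega\in M^{-1}\mathbb G^{n-1},\quad|\omega|\le1,\qquad t\in\Lambda^{-1}\mathbb G,\quad|t|\le r/8.$$
We have $|I|\asymp M^{2n-2}\Lambda^2=Q^8m$.

Take $\varphi$ from Appendix B.1. Let $\Theta$ be a smooth cutoff on $\mathbb C^{n-1}$ that is supported in the open ball of radius $1/2$ and equals $1$ on the ball of radius $1/4$. Define
$$\psi_t(u)=\sum_{l=0}^s(-1)^l\binom sl\Lambda^2\varphi\big(\Lambda(u-t-lh)\big),$$
$$\widehat{\chi_\nu}(\eta,\xi')=\Theta\big(M(\xi'/\eta-\omega)\big)\,\mathfrak m(\eta)\,\widehat{\psi_t}(\eta),$$
with value $0$ at $\eta=0$. Note that $\widehat{\psi_t}(\eta)=\widehat\varphi(\eta/\Lambda)(1-e^{-ih\operatorname{Re}\eta})^se_{-\eta}(t)$.

Decompose $\chi_\nu=\sum_\lambda\chi_\nu^\lambda$ by a smooth dyadic partition into the regions $\lambda/2\le|\eta|\le2\lambda$. In the Fourier inversion formula, substitute $\eta=\lambda\eta_0$ and $\xi'=\eta\omega+(\lambda/M)\xi_0$, and integrate by parts. If $h\lambda>1$, first expand the $s$-th power. This gives
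$$|\chi^\lambda_\nu(z)|\lesssim\lambda^6\Big(\frac\lambda M\Big)^{2n-2}\min\Big\{h\lambda,1,\frac\Lambda\lambda\Big\}^s\sum_{l=0}^s\Big(1+\lambda|z_1+\omega^Tz'-t-lh|+\frac\lambda M|z'|\Big)^{-s}.$$
Call $\lambda$ *principal* if $MQ^2\le\lambda\le\Lambda Q$. In the norm of $L^1((1+|z|)\,dz)$, this estimate has two consequences:

- The sum of all non-principal pieces is negligible.
- A principal piece is negligible outside $Z_\lambda=\{|z_1|\le r/4,\ |z'|\le QM/\lambda\}$, which is contained in $\frac r4\Omega_n$.

Now let $\chi=\sum_\nu\epsilon_\nu\chi_\nu$ with $|\epsilon_\nu|\le1$. Different $\omega$ have disjoint Fourier supports. For each $\omega$, the sum $\sum_t\epsilon_{\omega,t}e_{-\eta}(t)$ is $2\pi\Lambda$-periodic in $\eta$, with mean square $O(\Lambda^2)$. For principal $\lambda$, Plancherel's theorem therefore gives
$$\|\chi^\lambda\|_2^2\lessapprox M^{2n-2}(\lambda/M)^{2n-2}\lambda^8\Lambda^4.$$
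Since $|Z_\lambda|\lessapprox(M/\lambda)^{2n-2}$, the Cauchy–Schwarz inequality and summation over $\lambda$ yield
$$\|\chi\|_1\lessapprox M^{n-1}\Lambda^6.\tag{C.2}$$

**Step 2: The target.** Let $F=\sum G_\xi e_\xi$, where $\xi\in\mathbb G^n$, $|\xi|\le5/h$, and the $G_\xi$ are independent standard complex Gaussians. The Gaussian tail bound, a net, and Bernstein's inequality give $\|F\|_{C^k(\mathbb C^n)}\lessapprox M^{n+k}$ with probability at least $0.9$.

The variable $\int F\chi_\nu$ is complex Gaussian with variance $\sum_{|\xi|\le5/h}|\widehat{\chi_\nu}(\xi)|^2$. Consider $\eta\in\mathbb G$ with $1\le h\operatorname{Re}\eta\le2$ and $|h\operatorname{Im}\eta|\le1$, and let $\xi'$ be a lattice point nearest to $\eta\omega$. At each of these $\asymp h^{-2}$ frequencies, $|\widehat{\chi_\nu}|\gtrsim h^{-4}$. So the standard deviation is $\gtrsim h^{-5}\ge M^5$.

A complex Gaussian is smaller in modulus than one tenth of its standard deviation with probability at most $1/100$. By Markov's inequality, we can thus fix $f=F/\|F\|_{C^k(\mathbb C^n)}$ such that
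$$\Big|\int f\chi_\nu\Big|\gtrapprox M^{5-n-k}\quad\text{for at least half of all }\nu\in I.\tag{C.3}$$

**Step 3: Annihilating a network.** Let $g\in\mathcal N^{\operatorname{card}}(m,e^D)$ and $\delta=\|f-g\|_{L^\infty(\Omega_n)}$. We may assume that $\delta\le1$.

Consider a neuron with $w_{j,1}\ne0$. The image of $\chi_\nu\,dz$ under $z\mapsto z_1+\omega_j^Tz'$ has Fourier transform $\widehat{\chi_\nu}(\eta,\eta\omega_j)$. Its density is therefore $\Theta(M(\omega_j-\omega))\,T\psi_t$. By Lemma A.2,
$$\int\mathfrak n_j\chi_\nu=-\Theta\big(M(\omega_j-\omega)\big)\,\gamma_j\cdot\nabla\psi_t(t_j).$$
This vanishes for all but $O(s)$ indices $\nu$. If $w_{j,1}=0$, the integral vanishes for every $\nu$, because $\widehat{\chi_\nu}(0,\xi')=0$.

Since $|I|\asymp Q^8m$, at least $|I|/4$ indices satisfy (C.3) and annihilate every $\mathfrak n_j$. Sum over these indices with suitable unimodular $\epsilon_\nu$. The resulting $\chi$ annihilates every $\mathfrak n_j$ and satisfies
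$$\int f\chi\gtrapprox M^{2n-2}\Lambda^2M^{5-n-k}.\tag{C.4}$$

**Step 4: Conclusion.** Split $g=g_1+g_2$ as in Proposition C.2. Let $\zeta$ be a smooth cutoff that equals $1$ on $\frac r4\Omega_n$ and is supported in $\frac r2\Omega_n$. Then
$$f=\zeta(f-g)+g_1+\zeta g_2+(1-\zeta)(f-g_1).$$
Integrate against $\chi$.

- The first term contributes at most $\delta\|\chi\|_1$.
- The second term contributes zero.
- The fourth term is $O(m^{16}(1+|z|))$ and vanishes on $\frac r4\Omega_n$. Its contribution is negligible by Step 1.
- The third term has $C^s$-norm $O(m^{16}M^s)$. Its Fourier transform therefore has negligible $L^2$-norm on $\{|\xi|\ge MQ^2/2\}$, which handles the principal pieces of $\chi$. The other pieces are handled by $|\zeta g_2|\lesssim m^{16}$.

Comparing (C.2) and (C.4) gives
$$\delta\gtrapprox M^{4-k}\Lambda^{-4}\gtrapprox m^{-2}D^{4n-k}.\qquad∎$$

## D Postponed proofs for the lower bound for the modReLU

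In this appendix all implicit constants are absolute. We write $X\preceq Y$ if $X\le m^CY$ for large $m$, with an absolute constant $C$. Gradients of real functions are identified with complex numbers.

By restricting to $z'=0$, we may assume that $n=1$. Let $f(u)=\cos(C_1D\operatorname{Re}u)$, where $C_1$ is a large absolute constant. For large $m$ we have $\|f\|_{C^k}\le(C_1D)^k\le e^D$. After rescaling, Theorem 4.3 thus reduces to the bound
$$\delta:=\|f-g\|_{L^\infty(\Omega_1)}>m^{-C_0}\quad\text{for all }g\in\mathcal N^\sigma(m,e^{2D}).\tag{D.1}$$

### D.1 The singular circles

A neuron with $w_j\neq 0$ is a multiple of $(|u-a_j|-R_j)_+\operatorname{sgn}(u-a_j)$. Let $\Gamma_j$ be its circle, and put $r_j=\min\{R_j,1\}$. By the pigeonhole principle we can choose:

- a closed disc $U$ centered at $0$, of radius in $[1/2,3/4]$, such that every circle meeting $U$ contains a point of $U$ at distance $\gtrsim1/m$ from $\partial U$;
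- a number $R_*\in[4,5]$ with $|R_j-R_*|\gtrsim1/m$ for all $j$;
- a point $u_*\in U$ at distance $\gtrsim1/m$ from all circles.

From now on, indices run over the circles that meet $U$. Call $\Gamma_j$ *small* if $R_j<R_*$, and *large* otherwise. Let $\varrho_j(u)=\pm(|u-a_j|-R_j)$. We take the sign $+$ for small circles, and the sign that makes $\varrho_j(u_*)>0$ for large circles. Define
$$N_j=(\varrho_j)_+\nabla\varrho_j-\mathbf 1_{R_j<R_*}\,(u-a_j),\qquad d_{ij}=\|\varrho_i-\varrho_j\|_{L^\infty(\Omega_1)}.$$
For either sign,
$$\varrho_j\nabla\varrho_j=u-a_j-R_j\operatorname{sgn}(u-a_j).\tag{D.2}$$
Hence on $U$ we can write $g=g_1+g_2$ with $g_1=\sum_jc_jN_j$, for new coefficients $c_j$. Here $g_2$ is an affine function plus a combination of functions $\operatorname{sgn}(u-a)$ with $a\notin U$, and all its coefficients are $e^{O(D)}$.

**Lemma D.1.**

1. *For two small circles, $d_{ij}\asymp|a_i-a_j|+|R_i-R_j|$. For two large circles, $d_{ij}\asymp\|\varrho_i-\varrho_j\|_{C^3(\Omega_1)}$. For one of each kind, $d_{ij}\gtrsim1/m$. In all cases, $\|\varrho_i+\varrho_j\|_{L^\infty(\Omega_1)}\gtrsim1/m$.*
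2. *Let $0<\lambda\le1$ and $h\le c\lambda^2r_i/m$, with $c$ small. Suppose that $\Gamma_j$ passes within $h$ of three points of $\Gamma_i\cap U$ at mutual distances at least $\lambda r_i$. Then $d_{ij}\lesssim h/\lambda^2$.*

*Proof.* (1) An oriented circle through $u_1$, with unit normal $\nu$ and signed curvature $\varkappa$, has
$$\varrho=\frac{2P}{1+\sqrt{1+2\varkappa P}},\qquad P(u)=\frac\varkappa2|u-u_1|^2+\operatorname{Re}\big(\bar\nu(u-u_1)\big).$$
So the large circles, together with the lines $\varkappa=0$, give a compact smooth three-parameter family in $C^3(\Omega_1)$. The parametrization by direction, offset and curvature is injective, with injective differential. This proves the second comparison. The first follows in the same way, using the parameters $(a,R)$ with $R\le6$ and evaluating the differential at points $u\ne a$.

For a small $\Gamma_i$ and a large $\Gamma_j$, the first comparison, compactness and the gap at $R_*$ show that $\varrho_i$ has distance $\gtrsim1/m$ from $|u-a_j|-R_j$. For a small $\Gamma_i$, the function $\varrho_i$ also has distance $\gtrsim1$ from all concave functions. These two facts give the remaining claims whenever one circle is small. For two large circles, evaluate $\varrho_i+\varrho_j$ at $u_*$.

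(2) We have $R_j\gtrsim\lambda r_i\ge h$. Hence $P_j=(|u-a_j|^2-R_j^2)/(2R_j)$ is $O(h)$ at the three points. Along $\Gamma_i$, it is a trigonometric polynomial of degree one in the angle. By Lagrange interpolation, its $l$-th arc-length derivative at the first point is $O(h\lambda^{-2}r_i^{-l})$ for $l=0,1,2$.

These three bounds control, in this order, the differences in position, tangent direction and signed curvature of the two circles. It follows that $\min_\pm\|\varrho_i\pm\varrho_j\|_{L^\infty(\Omega_1)}\lesssim h/\lambda^2$. Part (1) excludes the sign $+$. ∎

### D.2 Proof of Theorem 4.3

**Step 1: A norm of the coefficients.** Let $0<\tau\le m^{-10}$. No constant below depends on $\tau$. Call a vector $F$ *admissible* if
$$|F_j|\le\tau r_j\quad\text{and}\quad|F_i-F_j|\le d_{ij}\quad\text{for all }i,j.$$
Let $X$ be the maximum of $|\sum_jc_jF_j|$ over all admissible $F$. On $U$ we have $|N_j|\lesssim r_j$, and Lemma D.1(1) gives $|N_i-N_j|\preceq d_{ij}$. Therefore
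$$\|g_1\|_{L^\infty(U)}\preceq X/\tau.\tag{D.3}$$

Assuming $\delta\le1$, we claim that
$$X\preceq\delta+\tau^2+\tau X.\tag{D.4}$$
We may suppose that $X>0$. Apply Lemma A.3 to a maximizing $F$, and split each resulting set into the connected components of the relation $d_{ij}<d$. We find $d>0$ and a set $S$ with
$$X\le4m^2d\,\Big|\sum_{j\in S}c_j\Big|.\tag{D.5}$$
The set $S$ has diameter at most $md$ and distance at least $d$ from all other indices. Moreover, $d\le\tau r_j$ for $j\in S$.

**Step 2: A segment isolating the cluster.** Fix a circle $\Gamma_0$ of the cluster $S$ and write $r=r_0$. It contains an arc in $U$ of length $\asymp r/m$ at distance $\gtrsim1/m$ from $\partial U$. For $u_0$ on this arc, put $\nu=\nabla\varrho_0(u_0)$. Since $md\le m\tau r$, each $\Gamma_i$ with $i\in S$ crosses the normal line almost orthogonally, at a point $u_0+t_i\nu$ with $|t_i|\lesssim md$. For $i,j\in S$ we have $|t_i-t_j|\lesssim d_{ij}$.

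Put $h=dm^{-7}$, and consider $3m^2$ equally spaced candidates for $u_0$. Each center $a_j$ lies within $cr/m^3$ of at most one candidate. For each pair $i\in S$, $j\notin S$, at most two candidates satisfy $\operatorname{dist}(u_0+t_i\nu,\Gamma_j)\le2h$. Indeed, three such candidates would give $d_{ij}\lesssim d/m$ by Lemma D.1(2). Fix a candidate for which none of these events occurs.

Define
$$\psi(t)=\Big(1-h^{-1}\min_{i\in S}|t-t_i|\Big)_+,\qquad\mathcal L(G)=d\int G(u_0+t\nu)\,\psi''(dt).$$
The measure $\psi''$ has total variation at most $4m/h$, so $|\mathcal L(G)|\preceq\|G\|_{L^\infty(U)}$. If $G$ is $C^2$, then $|\mathcal L(G)|\le\tau^2\sup|\nabla^2G|$, with the supremum taken over the support of $\psi$ on the line.

Lemma A.1, rescaled to squares of side $\asymp1/m$, and (D.3) give $|\nabla^2g_2|\preceq1+X/\tau$ there. Also $|\nabla^2f|\preceq1$. From $g_1=(g-f)+f-g_2$ we obtain
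$$|\mathcal L(g_1)|\preceq\delta+\tau^2+\tau X.\tag{D.6}$$

**Step 3: The action on single neurons.** Integration by parts gives
$$\mathcal L(N_j)=d\,\kappa_j\mathbf 1_S(j)+W_j,\qquad W_j=d\int V_j\psi\,dt,\qquad V_j=\mathbf 1_{\varrho_j>0}\,\partial_\nu^2(\varrho_j\nabla\varrho_j).$$
Here $\kappa_j$ is the value of $|\partial_\nu\varrho_j|\nabla\varrho_j$ at $u_0+t_j\nu$. We show that the vector $\mathcal L(N_j)-d\nu\mathbf 1_S(j)$ is an admissible vector times a factor $\preceq\tau$.

First, $\kappa_0=\nu$ and $|\kappa_i-\kappa_j|\lesssim d_{ij}/r$ on $S$. Thus $d(\kappa_j-\nu)\mathbf 1_S(j)$ is $O(m\tau d)$, and its Lipschitz constant on $S$ is $O(\tau)$. Since $S$ is $d$-separated from the other indices, this vector has the required form.

Next, on the support of $\psi$ we have $|u-a_j|\gtrsim r/m^3$. Wherever $\varrho_j>0$, we also have $|u-a_j|\ge R_j/2$. By (D.2), it follows that $|V_j|\preceq\min\{1/r,\ r_j/r^2\}$. Hence
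$$|W_j|\preceq\min\{\tau d,\ \tau^2r_j\}.$$
This is the required size bound. It also gives $|W_i-W_j|\preceq\tau d_{ij}$ whenever $d_{ij}\ge h$.

Suppose that $d_{ij}<h$. Then the two circles are both small or both large, and either both indices lie in $S$ or neither does.

- If neither lies in $S$, then $|\varrho_i|\ge h$ on the support of $\psi$, so $\varrho_i$ and $\varrho_j$ have the same sign there.
- If both lie in $S$, their signs differ only between $t_i$ and $t_j$. This interval contributes $\preceq d\,d_{ij}/r\le\tau d_{ij}$ to $|W_i-W_j|$.
- Where both functions are positive, (D.2) and Lemma D.1(1) give $|V_i-V_j|\preceq d_{ij}/r^2$. This part contributes $\preceq\tau^2d_{ij}$.

Thus $W$ has the required form as well. By the definition of $X$,
$$d\,\Big|\sum_{j\in S}c_j\Big|\preceq|\mathcal L(g_1)|+\tau X.$$
Together with (D.5) and (D.6), this proves (D.4).

**Step 4: Conclusion.** Take $\tau=m^{-C_0/2}$ with $C_0$ large, and suppose that $\delta\le\tau^2$. The last term in (D.4) can be absorbed, so $X\preceq\tau^2$. By (D.3), $\|g_1\|_{L^\infty(U)}\preceq\tau$. For large $C_0$ this gives $|f-g_2|\le1/2$ on $U$.

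The function $g_2$ extends holomorphically, in its two real variables, to a fixed neighborhood of $\frac14\Omega_1$, with bound $e^{O(D)}$. By Lemma A.1, $|\nabla g_2|\lesssim D$ on $\frac18\Omega_1$, with a constant independent of $C_1$. But $\operatorname{Re}g_2$ changes by at least $1$ between the points $0$ and $\pi/(C_1D)$. This is impossible for large $C_1$, which proves (D.1). ∎
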